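# Deblurring Beyond the Cutoff with Randomly Repeated Blocks: A Sharp Redundancy Threshold and a Cube-Root Law for the Block Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block-matching methods model an image by groups of similar blocks. We determine when an idealized form of this model restores frequencies that the blur has removed. An $N$-pixel image is tiled by disjoint $b\times b$ blocks, which repeat exactly in uniformly random groups of fixed size $K$. A fixed circular blur passes a fraction $\delta$ of the frequencies, and $b$ is at most a small multiple of $\log N/\log\log N$. If $K\delta>1$, then with high probability all such images are stably recoverable from the blurred image and the grouping, up to a periodic pattern and with a constant that depends on $b$ but not on $N$. If $K\delta<1$, recovery is impossible. For an unknown grouping, Gaussian block contents and $1/K<\delta<1$, the necessary and sufficient signal-to-noise ratio is $\exp\Theta(b+b^{-2}\log N)$. The most favorable block size is therefore of order $(\log N)^{1/3}$. From a constant multiple of this size upward, a polynomial-time block-matching algorithm attains the law.

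## I. Introduction

The observation studied in this paper is
$$z=Ay+\sigma\varepsilon ,\tag{1}$$
where $y\in\mathbb R^N$ is an image, $A$ is a circular convolution and $\varepsilon$ is standard white Gaussian noise. Where the transfer function of $A$ vanishes, the spectrum of $y$ can come only from an image model.

Danielyan, Katkovnik and Egiazarian [1] expressed the BM3D model [2] through frames and built it into the inversion of the blur. On all four of their test images, the gain over two-stage BM3D deblurring is largest for the uniform blur at low noise, where the transfer function has many zeros. They also attribute sharper edges in part to smaller blocks. This raises two questions. Can a few repetitions of each block restore frequencies that were never observed? How does the answer depend on the block size?

Self-similarity is widely used in super-resolution [3], [4]. In the account of [3], repetition within one scale supplies subpixel shifts, as in multiframe imaging, while examples of fine detail come from repetition across scales. Likewise, translation invariance of an image class does not identify its missing frequencies, whereas scale invariance can [5]. Classical guarantees for spectral extrapolation concern signals of small support [6] or sparse spikes [7], [8]. Thresholds given by a dimension count are known for random measurement matrices [9]. The images considered here are dense and have no subpixel shifts or cross-scale structure, and the measurement is a deterministic convolution. We know of no earlier sharp threshold or noise law in this setting.

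We prove three results for images whose disjoint blocks repeat exactly in uniformly random groups of size $K$. Throughout, $b\log 2b$ is at most a small multiple of $\log N$.

First, for a known grouping, the threshold for stable inversion modulo periodic patterns is $K\delta=1$. It does not depend on the shape of the passband or on $b$.

Second, for an unknown grouping, Gaussian block contents and $1/K<\delta<1$, we find the tolerable noise level up to a constant in the exponent.

Third, we attain this level in polynomial time when $b\ge C(\log N)^{1/3}$.

The proofs borrow several ideas. The change of coordinates in Proposition 1 is a form of operator scaling [10], and the work lies in bounding its spectrum. Proposition 2 adapts the polynomial method of Chen, Garza-Vargas, Tropp and van Handel [11], together with an eigenvalue argument of Kotani and Sunada [12]. Related spectral gaps for random permutations are studied in [13], [14]. The notion of a tangle comes from [15].

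Section II sets up the model. Sections III and IV treat known and unknown groupings. Section V discusses the scope of the results, and Section VI concludes. All proofs are in the appendices.

## II. Block-repetition image modeling

### A. Blur

Let $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carry the normalized measure $|\cdot|$. The eigenvalues of $A$ are the samples, at the DFT frequencies, of a fixed function $H$ with $|H|\le1$ and $H(-\omega)=\overline{H(\omega)}$. We assume that $H$ is continuous and nonzero on an open set $\Omega\ni0$ with $|\partial\Omega|=0$, and vanishes elsewhere. Put $\delta=|\Omega|$. Then $\operatorname{rank}A=(\delta+o(1))N$.

Ideal low-pass and diffraction-limited blurs are included. So is every normalized nonnegative kernel of finite support, for which $\delta=1$.

### B. Groupings and their subspaces

The image has side $bm$ and is cut into $n=m^2$ blocks of $p=b^2$ pixels, so $N=np$. We view it as a function $\mathbb Z_m^2\to\mathbb R^p$ and complexify when convenient. A $p\times p$ matrix acts on an image block by block.

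Fix $K\ge2$ dividing $n$. A *grouping* $J$ is a partition of the blocks into groups of size $K$. Let $V_J$ be the space of images whose blocks agree within each group. Its dimension is $N/K$, and the orthogonal projection $P_J$ onto it averages each group. In the language of [1], $V_J$ consists of the images whose interblock Haar detail coefficients vanish.

An image with all blocks equal is called *periodic*. Such images belong to every $V_J$, so no grouping helps to recover them. Let $P_0$ be the orthogonal projection onto them, and put $V_J^0=V_J\cap\ker P_0$. The projection $P_0$ commutes with $P_J$ and with every block-circulant operator, including $A$.

Positive constants $c,C$ depend only on $H$ and $K$ and may change from line to line. We always assume that $N$ is large and that
$$b\log 2b\le c_0\log N\tag{2}$$
for a small constant $c_0=c_0(H,K)$. In particular, $n\ge cN/\log^2N$.

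## III. Deblurring with a known grouping

### A. The redundancy threshold

**Theorem 1.** *(a) Let $K\delta>1$ and let $J$ be uniformly random. With probability at least $1-N^{-1/2}$,*
$$\|Ay\|\ge e^{-Cb\log 2b}\|y\|\qquad\text{for all }y\in V_J^0,$$
*and for every $t\in(0,1]$ the fraction of singular values of $A|_{V_J^0}$ below $t$ is at most $Ct^{c/b}$.*

*(b) If $K\delta<1$, then for every $J$ the kernel of $A|_{V_J^0}$ has dimension at least $(1/K-\delta-o(1))N$.*

Applying (a) to $(P_J-P_0)y$ gives, for every image,
$$\|(I-P_0)y\|\le e^{Cb\log2b}\big(\|Ay\|+\|(I-P_J)y\|\big).\tag{3}$$
The last term is the norm of the interblock detail coefficients. Thus (3) covers approximate repetitions. It also holds for any BM3D frame that contains the groups of $J$ along with further, possibly overlapping, groups.

### B. Balancing the blur

Suppose $K\delta>1$. We fix the following objects, writing $\square_a=[-a,a]^2$:

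- numbers $1/K<\alpha<\delta_2<\delta_1<\delta$;
- a compact set $\Omega_1\ni0$ with $|\Omega_1|\ge\delta_1$, and $a\in(0,\pi/4)$ such that $\Omega'=\Omega_1+\square_{4a}\subset\Omega$;
- a smooth function $0\le w\le1$, equal to $1$ on $\Omega_1+\square_a$ and supported in $\Omega_1+\square_{2a}$.

Let $W$ be the circular convolution with transfer function $w$. Since $|H|\ge c$ on $\Omega'$, we have $\|W^{1/2}y\|\le C\|Ay\|$.

With $t$ ranging over $\{0,\dots,b-1\}^2$, put $e(\omega)=p^{-1/2}(e^{i\omega\cdot t})_t$ and $D_\xi=\operatorname{diag}(e^{i\xi\cdot t})_t$. The operator $W$ is block circulant with symbol
$$B(\theta)=\sum_{\omega:\ b\omega=\theta}w(\omega)\,e(\omega)e(\omega)^*,\qquad\theta\in\mathbb T^2 .$$
The vectors in this sum form the orthonormal basis $\{D_{\theta/b}\,e(2\pi k/b)\}_k$. Hence $0\le B\le I$, and $B$ is Lipschitz uniformly in $b$.

When $\delta<1$, many patterns inside a block are attenuated exponentially in $b$. The next result provides coordinates in which all patterns are seen equally well. Write $\psi(x)=x/(1+x)$.

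**Proposition 1.** *There is a $p\times p$ matrix $R\ge\alpha I$, independent of $n$, such that $T(\theta)=\psi(R^{1/2}B(\theta)R^{1/2})$ satisfies $\int T(\theta)\,d\theta=\alpha I$. The number $\nu(t)$ of eigenvalues of $R$ in $[t,\infty)$ obeys*
$$\nu(t)\le Cp\,t^{-c/b},\qquad t>0.\tag{4}$$
*In particular, $\|R\|\le e^{Cb\log2b}$.*

A balanced operator is bounded below on a random grouping.

**Proposition 2.** *Let $\alpha\in(1/K,1)$ and $L\ge 1$. Let $T$ be block circulant with a $p\times p$ symbol $\sum_{|h|_\infty\le L}T_he^{ih\cdot\theta}$ that lies between $0$ and $I$ and has $T_0=\alpha I$. Suppose that $n$ is large, $pL^4\le n^{1/4}$, and $J$ is uniformly random. Then with probability at least $1-n^{-2/3}$,*
$$\langle x,Tx\rangle\ge c(K,\alpha)\|x\|^2\qquad\text{for all }x\in V_J^0 .$$

Together these propositions show that, for a fixed constant $C_1$, most groupings satisfy
$$\|R^{-1/2}(I-P_0)y\|\le C_1\|W^{1/2}y\|\qquad\text{for all }y\in V_J.\tag{5}$$

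## IV. Deblurring with an unknown grouping

### A. The noise law

Draw $J$ uniformly and fill each group with its own independent *prototype* from $\mathcal N(0,I_p)$. The estimator knows $z,H,b,K$ and $\sigma>0$, but neither $J$ nor the prototypes. Its *risk* is $N^{-1}\mathbb E\|\hat y-y\|^2$. Risk $1-\delta$ corresponds to restoring the passband perfectly and nothing else. Put
$$\Lambda=b+\frac{\log N}{b^2}.$$

**Theorem 2.** *Let $K\delta>1$.*

*(a) If $\sigma\le e^{-C\Lambda}$, there is an estimator that finds $J$ exactly with probability at least $1-N^{-1/2}$ and has risk at most $C\sigma^{c/b}+CN^{-1/4}$.*

*(b) For every $\eta>0$ there are $c_\eta,N_\eta>0$, depending also on $H$ and $K$, such that if $N\ge N_\eta$ and $\sigma\ge e^{-c_\eta\Lambda}$, every estimator has risk at least $1-\delta-\eta$.*

Suppose $1/K<\delta<1$ and fix a target risk in $(0,1-\delta)$. By Theorem 2, the critical noise level $\sigma_*$ for reaching this target satisfies
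$$\log(1/\sigma_*)\asymp b+\frac{\log N}{b^2}.$$
The right side has minimal order $(\log N)^{1/3}$, attained when $b\asymp(\log N)^{1/3}$.

We now describe the estimator in (a). A *tangle* is a set of $v\le\log\log n$ blocks that has $j$ connected components in the grid, meets $g$ groups, and satisfies $v>j+g$. A grouping is *admissible* if it satisfies (5) and has no tangle. Choose an admissible $\hat J$ minimizing $\operatorname{dist}(z,AV_{\hat J})$, and compute
$$\arg\min_{u\in V_{\hat J}}\ \|z-Au\|^2+\frac{\sigma^2}{K}\|u\|^2.\tag{6}$$
The estimate $\hat y$ is the projection of (6) onto the ball of radius $2\sqrt N$.

This works because different groupings remain distinguishable after blurring. Let $Q_J$ be the orthogonal projection onto $AV_J$.

**Proposition 3.** *Let $J'$ be admissible, and let $J$ be any grouping with exactly $k\ge1$ groups not in $J'$. Then $M=(I-Q_{J'})A|_{V_J}$ has at least $ckp$ singular values of size at least $e^{-Cb}$.*

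### B. A polynomial-time algorithm

Put $\ell=\lfloor b/2\rfloor$ and $\beta=\cos(a/2)^{1/3}$. Fix an integer $s$ with $\cos^2(\pi/2s)\ge\beta$. Let
$$F(\omega)=\Big(\frac{1+e^{i\omega_1}}2\Big)^\ell\Big(\frac{1+e^{i\omega_2}}2\Big)^\ell$$
be the transfer function of the binomial average over the offsets $\{0,\dots,\ell\}^2$.

1. *Filtering.* Apply to $z$ the filter equal to $F/H$ on $\square_a$ and to $0$ elsewhere.
2. *Features.* In each block, read the result at the positions $s\mathbb Z^2\cap[0,b/2)^2$.
3. *Matching.* Join two blocks if all their features differ by at most $2\beta^{2\ell}$. If this does not define a grouping $\hat J$, return $0$.
4. *Deblurring.* Solve (6) and project onto the ball of radius $2\sqrt N$.

**Theorem 3.** *If $K\delta>1$, $b\ge C(\log N)^{1/3}$ and $\sigma\le e^{-Cb}$, this algorithm has the guarantees of Theorem 2(a). It uses polynomially many arithmetic operations.*

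## V. Discussion

The two terms of $\Lambda$ have different origins. Repetition separates a block from its neighbors, but the spectrum of the block itself must still be extrapolated. This costs a factor $e^{\Theta(b)}$. Small blocks are easier to extrapolate, but unrelated prototypes then lie within $N^{-\Theta(1/b^2)}$ of each other. Above that noise level the repetitions give no help outside the passband.

For the group size $K=8$ used in [1], Theorem 1 applies as soon as more than one eighth of the frequencies survive. For normalized nonnegative kernels of finite support, pairs suffice, whatever the zeros of the transfer function.

The model is idealized. Its blocks lie on a known grid and its groups are uniformly random. Theorems 2 and 3 also assume exact repetition and Gaussian prototypes. The constants are not explicit, and we make no claim about the iteration of [1] on natural images. The case $K\delta=1$ remains open, as does the existence of an efficient estimator attaining the law for $b\ll(\log N)^{1/3}$.

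## VI. Conclusions

In the random block-repetition model, a bounded number of copies at a single scale restores the missing frequencies as soon as the measurements outnumber the unknowns by a fixed factor. For Gaussian prototypes and $1/K<\delta<1$, the grouping can be learned from the blurred image. The smallest sufficient signal-to-noise ratio over the block sizes considered is $\exp\Theta((\log N)^{1/3})$, and block matching attains it.

## Appendix A

### A. Proof of Proposition 1

*Step 1: every subspace is partly visible.* We show that for some $\lambda=e^{Cb}$ and every $p\times k$ matrix $V$ with orthonormal columns,
$$\int\operatorname{tr}\psi(\lambda V^*B(\theta)V)\,d\theta\ge\delta_2k.\tag{7}$$

We use a Remez-type bound. If $u>0$ is a trigonometric polynomial of degree at most $d$ in each variable, then
$$\operatorname{avg}_{\square_a}\log u\ge\max_{\mathbb T^2}\log u-Cd.\tag{8}$$
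In one variable, factor $u$ into at most $2d$ factors $e^{i\xi}-\zeta$. The average of $\log|e^{i\xi}-\zeta|$ over $[-a,a]$ is at least $\log(1+|\zeta|)-C$, uniformly in $\zeta\in\mathbb C$. This proves the one-variable bound, and applying it to each variable in turn gives (8).

Let $\Pi_\theta=\sum e(\omega)e(\omega)^*$, summed over $\omega\in\Omega_1$ with $b\omega=\theta$. This projection has constant diagonal $\operatorname{tr}\Pi_\theta/p$, whose mean over $\theta$ is $|\Omega_1|$. The function
$$u(\xi)=\det(I+\lambda V^*D_\xi\Pi_\theta D_\xi^*V)$$
has degree at most $kb$ in each variable. Averaging $D_\xi\Pi_\theta D_\xi^*$ over $\mathbb T^2$ leaves only its diagonal. Since $\log(1+\lambda x)\ge x\log(1+\lambda)$ on $[0,1]$, it follows that
$$\max\log u\ge k\,(\operatorname{tr}\Pi_\theta/p)\log(1+\lambda).$$

For $\xi\in\square_a$ we have $D_\xi\Pi_\theta D_\xi^*\le B(\theta+b\xi)$. Using (8) and integrating over $\theta$, we obtain
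$$\int\log\det(I+\lambda V^*BV)\,d\theta\ge k\big(\delta_1\log(1+\lambda)-Cb\big).$$
Finally, $\log(1+x)\le\psi(x)\log(1+\lambda)+1$ for $0\le x\le\lambda$. This gives (7) when $(\log\lambda)/b$ is a large constant.

*Step 2: scaling.* For $\gamma\in(0,1]$, minimize
$$\int\log\det(I+B^{1/2}RB^{1/2})\,d\theta-\alpha\log\det R+\gamma\operatorname{tr}R$$
over positive definite $R$. The first term is nonnegative and the rest is coercive, so a minimizer exists. Multiplying the stationarity equation by $R^{1/2}$ on both sides gives
$$\int T\,d\theta+\gamma R=\alpha I,\qquad T=R^{1/2}B^{1/2}(I+B^{1/2}RB^{1/2})^{-1}B^{1/2}R^{1/2}.$$
Here $T=\psi(R^{1/2}BR^{1/2})\le R$, so $R\ge\alpha I/(1+\gamma)$.

*Step 3: the spectrum of $R$.* For $t\ge1$ let $E_t$ be the spectral projection of $R$ for $[t,\infty)$, and put $X=B^{1/2}RE_tB^{1/2}$. Then
$$I+B^{1/2}RB^{1/2}\le2tI+X,\qquad X\ge2\lambda t\,B^{1/2}E_{2\lambda t}B^{1/2}.$$
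Consequently,
$$\operatorname{tr}E_tT\ge\operatorname{tr}\psi(X/2t)\ge\operatorname{tr}\psi(\lambda B^{1/2}E_{2\lambda t}B^{1/2}).$$
Integrate and apply (7) with $VV^*=E_{2\lambda t}$. The result is $\alpha\nu(t)\ge\delta_2\nu(2\lambda t)$. Hence $\nu((2\lambda)^j)\le p(\alpha/\delta_2)^j$, which gives (4) uniformly in $\gamma$.

Inequality (4) says that the $i$-th largest eigenvalue is at most $(Cp/i)^{b/c}$. The minimizers therefore stay in a compact set of positive definite matrices. Any limit point as $\gamma\to0$ has the stated properties. ∎

### B. Proof of Proposition 2

Constants in this proof depend only on $K$ and $\alpha$. Put
$$S=I-\frac T\alpha,\qquad U=\frac{KP_J-I}{K-1},\qquad s^2=\frac{1-\alpha}\alpha,\qquad r^2=\frac{s^2}{K-1}.$$
The hypothesis $K\alpha>1$ means that $r<1$.

From $-s^2I\le S\le I$ we get
$$S^2\le(1-s^2)S+s^2I.\tag{9}$$
The zeroth Fourier coefficient $S_0$ vanishes. Integrating (9) over $\theta$ therefore gives $\sum_hS_hS_h^*\le s^2I$. Also, $U^{-1}$ has eigenvalues $1$ and $1-K$, so
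$$U^{-2}=(2-K)U^{-1}+(K-1)I.\tag{10}$$
We study $US$ on $\mathcal H=\ker P_0$.

*Step 1: location of the spectrum.* Let $Sv=\mu U^{-1}v$ with $\|v\|=1$. If $\mu$ is not real, then $\langle v,Sv\rangle=\langle v,U^{-1}v\rangle=0$. By (9) and (10), $|\mu|^2(K-1)\le s^2$.

For $\mu>1$, the Hermitian operator $Z_\mu=\mu U^{-1}-S$ is positive definite on $V_J^0$ and negative definite on $\ker P_J$. It is therefore invertible. Since $\|US\|\le K$, the spectrum of $US$ lies in
$$\{|\mu|\le r\}\cup[-K,1].$$
This holds for every grouping of every rectangular torus.

*Step 2: the moments are rational.* Write $x\sim x'$ if $x,x'$ are distinct blocks of one group. For $\mathbf h=(h_1,\dots,h_\ell)$ with $0<|h_i|_\infty\le L$, let
$$t(\mathbf h)=(K-1)^{-\ell}\,\#\{(x_1,\dots,x_\ell):x_i+h_i\sim x_{i+1}\text{ for all }i\bmod\ell\}.$$
On periodic images, $U=I$ and $S=\sum_hS_h$. Therefore
$$\operatorname{tr}_{\mathcal H}(US)^\ell=\sum_{\mathbf h}\operatorname{tr}(S_{h_1}\cdots S_{h_\ell})\,(t(\mathbf h)-1).\tag{11}$$

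Fix $q\ge\max(\ell,2)$. Consider any rectangular torus with both sides greater than $qL$ and with $n'$ blocks, where $K\mid n'$. Classify the tuples by the coincidences among the $2\ell$ points $x_i,\,x_i+h_i$.

A set of coincidences links the indices $i$ into some number $j$ of components, and is satisfied by either $0$ or $(n')^j$ tuples. Which case occurs does not depend on the torus, because the displacement around a simple cycle of indices is at most $qL$. By inclusion-exclusion, the number of tuples with an exact coincidence pattern is a polynomial in $n'$ of degree at most $j$.

Given $v$ distinct points, $J$ splits them into prescribed classes of sizes $k_1,\dots,k_g$ with probability
$$\frac{(n'/K)_g\prod_i(K)_{k_i}}{(n')_v},\tag{12}$$
where $(x)_v$ is the falling factorial. Thus $(n')_{2q}\,\mathbb E\,t(\mathbf h)$ is a polynomial in $n'$, the same for all these tori.

*Step 3: the limits of the moments.* A pattern together with a compatible splitting contributes $O((n')^{j+g-v})$. Form the bipartite multigraph whose vertices are the $j$ components and the $g$ classes, and whose edges are the $v$ points. The sequence $x_1,x_1+h_1,x_2,\dots$ is a closed walk through all edges, and consecutive edges are distinct. Hence $v\ge j+g$, with equality only if the graph is a cycle.

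A cycle of length $2k$ occurs exactly when $k\mid\ell$ and $\mathbf h$ is $k$-periodic, and its pattern is then unique. It is realized by $(1+o(1))(n')^k$ tuples, each with probability $(1+o(1))((K-1)/n')^k$.

The term $k=\ell$ cancels the $-1$ in (11). So as $n'\to\infty$, the expectation of (11) tends to
$$a_\ell=\sum_{k\mid\ell,\ k<\ell}(K-1)^{k-\ell}\sum_{h_1,\dots,h_k}\operatorname{tr}\big[(S_{h_1}\cdots S_{h_k})^{\ell/k}\big].$$
The products here have norm at most $s^k$, and their squared Frobenius norms sum to at most $ps^{2k}$. Since $|\operatorname{tr}X^d|\le\|X\|_F^2\|X\|^{d-2}$ for $d\ge2$, and $k\le\ell/2$, we obtain
$$|a_\ell|\le\ell\,p\,r^\ell.\tag{13}$$

*Step 4: interpolation.* Fix $r_1\in(r,1)$. Choose an integer $\kappa$ so that $f_1(\mu)=\mu\big(\frac{\mu+K}{K+1}\big)^\kappa$ has modulus at most $1/2$ on $\{|\mu|\le r_1\}\cup[-K,0]$. Put $f=f_1^{2\lceil2\log_2n\rceil}$, and let $q=O(\log n)$ be its degree.

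Then $f(0)=0$, $f\ge0$ on $\mathbb R$, and $|f|\le1$ on the set found in Step 1. Moreover, $|f|\le n^{-4}$ for $|\mu|\le r_1$. By (13) and Cauchy's estimates, $\mathcal F(n')=\mathbb E\operatorname{tr}_{\mathcal H}f(US)$ has a limit $a_f$ as $n'\to\infty$, with $|a_f|\le Cpn^{-4}$.

By Step 2 and the existence of this limit, there is a real polynomial $\varphi$ of degree at most $d=2q+1$ such that
$$\varphi(1/n')=\frac{\mathcal F(n')}{n'}\prod_{i<2q}\Big(1-\frac i{n'}\Big),\qquad\varphi(0)=0,\qquad\varphi'(0)=a_f .$$
Step 1 gives $|\varphi(1/n')|\le p$.

Use the tori with sides $m_1=KqL$ and $m_2\ge m_*=4d^2L$. Every point of $\mathcal I=[0,1/(m_1m_*)]$ is within $|\mathcal I|/m_*$ of one of the resulting values $1/n'$. Markov's polynomial inequality states that $\|\varphi'\|_{\mathcal I}\le2d^2\|\varphi\|_{\mathcal I}/|\mathcal I|$. It gives $\|\varphi\|_{\mathcal I}\le p+\frac12\|\varphi\|_{\mathcal I}$, so $\|\varphi\|_{\mathcal I}\le2p$. Applying it twice gives $\|\varphi''\|_{\mathcal I}\le Cpq^{10}L^4$.

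Our own torus has $m>qL$ and $1/n\in\mathcal I$. Taylor's formula yields
$$\mathcal F(n)\le Cpq^{10}L^4/n\le Cn^{-3/4}\log^{10}n .$$
Nonreal eigenvalues contribute at most $pn^{-3}$ in modulus. Hence the expected sum of $f$ over the real eigenvalues is at most $n^{-0.7}$.

Choose a constant $\mu_0\in(r,1)$ so close to $1$ that $f\ge n^{-0.03}$ on $[\mu_0,1]$. With probability at least $1-n^{-2/3}$, no eigenvalue lies in $[\mu_0,\infty)$.

*Step 5: the gap.* On this event $Z_\mu$ is invertible for all $\mu\ge\mu_0$. Write it in blocks for $\mathcal H=V_J^0\oplus\ker P_J$. Its second diagonal block is at most $-\gamma I$, where $\gamma=\mu_0(K-1)-s^2>0$.

The Schur complement of that block is continuous and invertible on $[\mu_0,\infty)$, and positive for large $\mu$. It is therefore positive at $\mu_0$. This implies
$$(\mu_0-1)I+\frac{T_{11}}\alpha+\frac{T_{12}T_{21}}{\alpha^2\gamma}>0 .$$
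Since $T_{12}T_{21}\le(T^2)_{11}\le T_{11}$, we conclude that $T_{11}\ge cI$. ∎

### C. Proof of Theorem 1

Part (b) follows by comparing $\dim V_J^0=N/K-p$ with $\operatorname{rank}A$.

For (a), the symbol $T=I-(I+R^{1/2}BR^{1/2})^{-1}$ of Proposition 1 has Lipschitz constant at most $C\|R\|$. Its Fejér mean of order $L$ lies between $0$ and $I$, has mean $\alpha I$, and is uniformly within $C\|R\|L^{-1/2}$ of $T$. Some $L\le e^{Cb\log2b}$ makes this error less than half the constant in Proposition 2. By (2), $pL^4\le n^{1/4}$.

With probability at least $1-n^{-2/3}$ we thus have, for all $x\in V_J^0$,
$$c\|x\|^2\le\langle x,Tx\rangle\le\|W^{1/2}R^{1/2}x\|^2 .$$
Since $R$ preserves $V_J^0$ and $W$ commutes with $P_0$, this proves (5).

In particular, $\|Ay\|\ge c\|R^{-1/2}y\|$ on $V_J^0$. On this space each eigenvalue of $R$ is repeated $n/K-1$ times. Both claims now follow from Proposition 1 and the min-max principle. ∎

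## Appendix B

### A. Proof of Proposition 3

Write $P'=P_{J'}$, and first consider scalar functions on the blocks. If $u$ is the normalized indicator of a group of $J$ not in $J'$, then $\|P'u\|^2\le1-1/K$. So the scalar version of $(I-P')|_{V_J}$ has norm at most $1$, rank at most $k$, and squared Frobenius norm at least $k/K$. It therefore has at least $k/(2K)$ singular values of size at least $(2K)^{-1/2}$.

**Case 1: $b\ge2\pi/a$.** For $\xi\in(2\pi/b)\mathbb Z^2$, modulating the image by $e^{i\xi\cdot x}$ amounts to applying $D_\xi$ to every block. This shifts the spectrum but preserves $V_J$ and $V_{J'}$. We use it to move the passband around the torus.

Take a square grid whose step is a multiple of $2\pi/b$ lying in $[a,2a]$. It provides a set $\Xi\ni0$ of at most $C$ such frequencies. The squares $\xi+\square_a$, $\xi\in\Xi$, cover $\mathbb T^2$, and $\Xi$ is connected by steps in $\square_{2a}$.

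We construct an orthogonal projection $G$ on $\mathbb C^p$, of rank at least $p/2$, such that for all $y\in V_J$,
$$\|G(I-P')y\|\le e^{Cb}\varrho,\qquad\varrho=\sum_{\xi\in\Xi}\|MD_{-\xi}y\|.\tag{14}$$

For each $\xi$ there is $y_\xi\in V_{J'}$ with $\|AD_{-\xi}(y-y_\xi)\|\le\varrho$. The part of $y-y_\xi$ with frequencies in $\Omega'+\xi$ then has norm at most $C\varrho$.

If $\zeta-\zeta'\in\square_{2a}$, both $\Omega'+\zeta$ and $\Omega'+\zeta'$ contain $\operatorname{supp}w+\zeta$. Hence $\|W^{1/2}D_{-\zeta}(y_\zeta-y_{\zeta'})\|\le C\varrho$. Apply (5) along a path in $\Xi$. It shows that $y_\xi-y_0$ is a periodic image plus at most $|\Xi|$ terms $D_\zeta R^{1/2}u$ with $\|u\|\le C\varrho$.

Next, partition $\mathbb T^2$ into cells contained in the squares $\xi+\square_a$. For a large integer constant $\kappa$, convolve the indicator of each cell $\kappa b$ times with the uniform probability density on $\square_{a/(\kappa b)}$. The resulting functions $\chi_\xi\ge0$ sum to $1$, and $\chi_\xi$ is supported in $\xi+\square_{2a}\subset\Omega'+\xi$. Its Fourier coefficient at $x$ has modulus at most $\min\{1,(\kappa b/(a|x|_\infty))^{\kappa b}\}$.

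Let $X_\xi$ be the circular convolution with transfer function $\chi_\xi$. It is a sum of block shifts by $h\in\mathbb Z^2$, with $p\times p$ coefficients satisfying
$$\|X_{\xi,h}\|\le\big(C_\kappa(1+|h|)^{-\kappa}\big)^b .$$
By (4), the number of singular values of $X_{\xi,h}D_\zeta R^{1/2}$ above $e^{C_2b}(1+|h|)^{-3}$ is at most
$$Cp\,\big(C_\kappa e^{-C_2}(1+|h|)^{3-\kappa}\big)^{2c}.$$
Choose $\kappa$, and then $C_2$, so large that these bounds sum over all $\xi,\zeta,h$ to at most $p/2$. Let $G$ project onto the orthogonal complement of all the corresponding left singular vectors. Summing over $h$ gives $\|GX_\xi D_\zeta R^{1/2}\|\le e^{Cb}$.

Now apply $G(I-P')=(I-P')G$ to the identity
$$y-y_0=\sum_\xi X_\xi(y-y_\xi)+\sum_\xi X_\xi(y_\xi-y_0).$$
The first sum has norm at most $C\varrho$. In the second, the periodic terms remain periodic and are annihilated by $I-P'$. The other terms contribute at most $e^{Cb}\varrho$. This proves (14).

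By the scalar estimate, $V_J$ has a subspace of dimension at least $kp/(4K)$ on which $\|G(I-P')y\|\ge(2K)^{-1/2}\|y\|$. Suppose $M$ has fewer than $kp/(4K|\Xi|)$ singular values of size at least $t$. Then this subspace contains a unit vector $y$ for which every $D_{-\xi}y$ is orthogonal to the corresponding right singular vectors. For this vector $\varrho\le|\Xi|t$, and (14) forces $t\ge e^{-C'b}$. The claim follows.

**Case 2: $b<2\pi/a$.** It suffices to prove that
$$\|Af\|\ge c\|(I-P_0)f\|\tag{15}$$
whenever $f$ is constant on all but at most $K$ groups of $J'$.

Indeed, take $f=u-v$, where $u\in V_J$ is supported on one group of $J$ and $v\in V_{J'}$. Minimizing over $v$ gives $\|Mu\|\ge c\|(I-P')u\|$. Summing over an orthonormal basis of such $u$ gives $\|M\|_F^2\ge ckp$. Since $\|M\|\le1$ and $\operatorname{rank}M\le kp$, the claim follows.

Suppose (15) fails. Then for some fixed $b$ there is a sequence $n\to\infty$ of admissible groupings and such images $f_n$, with $P_0f_n=0$, $\|f_n\|=1$ and $\|Af_n\|\to0$. Inequality (3) follows from (5), so $\|(I-P')f_n\|\ge c$. Hence $f_n$ has norm at least $c'$ on some block.

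Root at that block the graph whose edges are the labeled grid steps and the pairs within a group. Along a subsequence, the balls of every radius stabilize and the values of $f_n$ on them converge. The limit is a connected graph made of copies of $\mathbb Z^2$, called *sheets*, linked by groups. It carries a nonzero square-summable function $f$ that is constant on all but finitely many groups. The kernel of $W$ is absolutely summable and $\|Wf_n\|\to0$, so $Wf=0$ on every sheet.

Form the incidence graph whose vertices are the sheets and groups, and whose edges are the blocks. It has at most one cycle. Otherwise, joining finitely many blocks by paths inside their sheets would produce a tangle for large $n$. Choose a finite connected subgraph, the *core*, containing this cycle, if there is one, and all exceptional groups. The rest consists of trees, which we orient away from the core. Call a block an *entry* if it is oriented from a group to a sheet.

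Put $x=R^{-1/2}f$. On each sheet $\Sigma$ we have $x=(I-T)x$, with $T$ from Proposition 1. Since $\int(I-T)^2d\theta\le(1-\alpha)I$, the Cauchy-Schwarz inequality gives
$$\|x_v\|^2\le(1-\alpha)\sum_{u\in\Sigma}\|x_u\|^2\qquad(v\in\Sigma).$$
If $v$ is an entry, each other block of its sheet is copied to $K-1$ entries of the next generation. The energy on successive generations of entries below $v$ therefore grows by a factor of at least $(K-1)\alpha/(1-\alpha)>1$. Square summability forces $x_v=0$.

Every other block outside the core has the same value as some entry. So $f$ is finitely supported. On each sheet its Fourier transform is a trigonometric polynomial that vanishes on the open set $\{w>0\}$. Hence $f=0$, a contradiction. ∎

### B. Proof of Theorem 2(a)

By (12), the expected number of tangles with parameters $v,j,g$ is at most $(Cv)^{Cv}n^{j+g-v}$. The total is $n^{-1+o(1)}$. Together with Appendix A, this shows that $J$ is admissible with probability at least $1-2n^{-2/3}$.

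Condition on an admissible $J$, and fix an admissible $J'$ that differs from it in $k$ groups. Let $Q$ project onto $A(V_J+V_{J'})$. The projections $Q-Q_J$ and $Q-Q_{J'}$ have rank at most $kp$. If $J'$ fits $z$ at least as well as $J$, then $\|(Q-Q_{J'})z\|\le\|(Q-Q_J)z\|$. Therefore
$$\|My\|\le\sigma\|(Q-Q_J)\varepsilon\|+\sigma\|(Q-Q_{J'})\varepsilon\| .$$

By Gaussian concentration, outside an event of probability $2n^{-(K+3)k}$, each noise norm is at most
$$\sqrt{kp}+\sqrt{2(K+3)k\log n}\le Cn^{1/p}\sqrt{kp}.$$
Given $J$, the vector $y/\sqrt K$ is standard Gaussian on $V_J$. By Proposition 3, $\|My\|^2$ dominates $e^{-2Cb}\chi_d^2$ with $d\ge ckp$. Recall that $\mathbb P(\chi_d^2\le xd)\le(ex)^{d/2}$. For $\sigma\le e^{-C'\Lambda}$ with $C'$ large, it follows that
$$\mathbb P\big(\|My\|\le C\sigma n^{1/p}\sqrt{kp}\big)\le\big(C\sigma e^{Cb}n^{1/p}\big)^{ckp}\le n^{-(K+3)k}.$$
There are at most $n^{(K+1)k}$ groupings $J'$ for each $k$. A union bound shows that, with probability at least $1-N^{-1/2}$, the grouping $J$ is admissible and $\hat J=J$.

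With the true grouping, (6) is the posterior mean given $J$. Its conditional squared error is $\sum_iK\sigma^2/(\sigma^2+Ks_i^2)$, where $s_i$ are the singular values of $A|_{V_J}$. Terms with $s_i^2\ge\sigma$ are at most $\sigma$. The others are at most $K$, and under (5) there are at most $p+C\sigma^{c/b}N$ of them.

Projection onto the ball does not increase the error when $\|y\|\le2\sqrt N$, and this condition fails with exponentially small probability. By the Cauchy-Schwarz inequality, all exceptional events together add at most $CN^{-1/4}$ to the risk. ∎

### C. Proof of Theorem 3

Define the *true features* by applying $F$ to $y$. Their windows stay inside the block, so they depend only on its prototype.

Outside $\square_a$ we have $|F|\le\beta^{3\ell}$. Given $J$, the covariance of $y$ is at most $KI$. If $\sigma\le\beta^{3\ell}$, each computed feature thus differs from the true one by a centered Gaussian variable of variance at most $C\beta^{6\ell}$. All these errors are at most $\beta^{2\ell}$, except with probability $2N\exp(-c\beta^{-2\ell})\le N^{-1}$. In that case all blocks of one group are joined.

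A block has $d\ge(b/2s)^2$ true features. Their linear combination with coefficients $u_j$ has variance
$$\int|F(\omega)|^2\Big|\sum_ju_je^{isj\cdot\omega}\Big|^2d\omega\ge s^{-2}\beta^{2\ell}\|u\|^2,$$
as is seen by restricting the integral to $\square_{\pi/s}$.

On the event above, blocks from different groups can be joined only if all their true features are within $4\beta^{2\ell}$. Bounding the Gaussian density of the difference shows that this has probability at most
$$(3s\beta^\ell)^d\le e^{-cb^3}\le N^{-3}.$$
Thus $\hat J=J$ with probability at least $1-2/N$. The risk bound follows as in the preceding proof. The algorithm consists of one filtering, $O(n^2)$ comparisons of feature vectors and one linear system. ∎

## Appendix C

### Proof of Theorem 2(b)

We may assume $\eta<1-\delta$.

**Case 1: $b^3\ge\log N$.** Here $\Lambda\le2b$ and $b$ is large. Reveal $J$ and all prototypes but one. Identify $v\in\mathbb C^p$ with the image supported on a single block, and define $B_0$ by $\langle v,B_0v\rangle=\|Av\|^2$. Placing $v$ in $K$ blocks gives a blurred image of norm at most $K\|Av\|$. The Gaussian posterior formula therefore bounds every risk from below by
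$$p^{-1}\operatorname{tr}(I+K^2B_0/\sigma^2)^{-1}.\tag{16}$$

Put $\eta'=\eta/10$. Choose a compact set $Z$ disjoint from $\overline\Omega$ with $|Z|\ge1-\delta-\eta'$. Choose a real trigonometric polynomial $u$ with $|u|\le1$ on $\Omega$ and $u\ge2$ on $Z$, of degree at most $d$ in each variable. Let $\ell=\lfloor\eta'b/d\rfloor$ and $b'=b-2\ell d$.

On images $f$ supported in the central $b'\times b'$ square, consider the quadratic form $\int_Z|\hat f|^2$. Its eigenvalues lie in $[0,1]$ and sum to $|Z|b'^2$. By Parseval's identity for $1_Z$, their squares sum to $(|Z|-o(1))b'^2$. Hence the form is at least $\|f\|^2/2$ on a subspace of dimension
$$(|Z|-o(1))b'^2\ge(1-\delta-6\eta')p .$$

For such $f$, define $v$ by $\hat v=u^\ell\hat f$. It is supported in the block and satisfies $\|Av\|\le\|f\|$ and $\|v\|^2\ge4^\ell\|f\|^2/2$. So $B_0$ has at least $(1-\delta-6\eta')p$ eigenvalues of size at most $2\cdot4^{-\ell}$. If $c_\eta$ is small, then $\sigma^2\ge2^{-\ell}$, and (16) is at least $1-\delta-\eta$ for large $b$.

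**Case 2: $b^3<\log N$.** Here $\Lambda\le2(\log N)/p$. Put $\rho=n^{-1/(8p)}$, so that $\rho\le\exp(-(\log N)^{1/3}/9)$. For small $c_\eta$ we have $\sigma\ge\rho^{1/4}$. We couple $y$ with a white Gaussian image $g$ so that
$$\mathbb E\|y-g\|^2\le C\rho N.\tag{17}$$

Divide $[-1/\rho,1/\rho]^p$ into at most $3^pn^{1/4}\le n^{1/2}$ cubes of side at most $\rho$. Independently draw two lists of length $n$. The first consists of $n/K$ prototypes, each repeated $K$ times. The second consists of independent Gaussian blocks.

In a cube of Gaussian mass $\pi_i$, the difference of the two counts has mean zero and variance at most $(K+1)n\pi_i$. Pair as many entries as possible within cubes. The expected number left over is at most
$$Cn^{3/4}+Cnp\,e^{-1/(2\rho^2)}\le C\rho^2n .$$
Pair these arbitrarily, and place the $n$ pairs on the grid in uniformly random order. Both images then have the required laws. Pairs within cubes contribute at most $\rho^2N$ to (17). By the Cauchy-Schwarz inequality, the others contribute at most $C(\rho^2n)^{1/2}(np^2)^{1/2}=C\rho N$.

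For any estimator, consider the event
$$\mathcal A=\{\|\hat y(z)-g\|^2\le(1-\delta-\eta/2)N\}.$$
Suppose first that the observation is $z=Ag+\sigma\varepsilon$. The component of $g$ in $\ker A$ is then independent of $z$ and has dimension $(1-\delta+o(1))N$. Among balls of a given radius, the centered one has the largest standard Gaussian measure. Hence $\mathcal A$ has probability at most $e^{-c'N}$, where $c'>0$ depends on $\eta$.

The relative entropy of the true law of $(y,g,z)$ with respect to this alternative law is
$$\frac{\mathbb E\|A(y-g)\|^2}{2\sigma^2}\le C\rho^{1/2}N=o(N).$$
By the data-processing inequality, the true probability of $\mathcal A$ is at most $(o(N)+\log2)/(c'N)=o(1)$. By (17), $\|y-g\|=o(\sqrt N)$ in probability. The risk is therefore at least $1-\delta-\eta$ for large $N$. ∎
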